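\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short derivation of the dynamic message-passing equations\\
for unidirectional dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Irreversible processes on sparse networks can be followed in time with the
dynamic message-passing equations of Lokhov, M\'ezard and Zdeborov\'a, who
derived them one model at a time. We obtain a single recursion for any number of
states, for parallel discrete-time dynamics with independent initial states. The
proof writes the transition rule as a signed sum of products over neighbors, and
then distinguishes two cases in one time step. The recursion is exact on trees,
and asymptotically exact at fixed time on locally tree-like graphs. For pairwise
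models in which only the first $M$ states respond to the neighbors, it reaches
time $T$ in $O(T^{2M-1})$ operations per edge. This gives the known costs $T$,
$T^3$ and $T^5$ for the epidemic, rumor spreading and four-state models. The
linear-time equations of the zero-temperature random field Ising model follow
from one further identity. A separate summation argument lowers the pairwise
cost to $O(T^M)$ arithmetic operations per edge.
\end{abstract}
\maketitle

\section{Introduction}

In an epidemic with lasting immunity, in the spread of a rumor, or in a magnetic
avalanche, each unit of a network passes through a list of states and never goes
back. The basic problem is to compute the probability that a given unit is in a
given state at a given time. On a tree, the dynamic cavity method
\cite{NB,KM} gives exact equations for whole trajectories. It remains to turn
them into a closed recursion that runs forward in time at low cost.

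This is well understood when only the first transition depends on the neighbors.
A node that is still in its first state then decouples the branches around it,
and this observation leads to dynamic message-passing (DMP) equations for the
zero-temperature random field Ising model (RFIM) \cite{OS}, the
susceptible-infected-recovered (SIR) model \cite{KN,LMOZ,YSZ}, and cascade models
\cite{ABDZ,LS}. It does not suffice when a later transition also depends on the
neighbors, because the node then feels the effect of its own past. Lokhov,
M\'ezard and Zdeborov\'a \cite{LMZ} showed that unidirectional models still admit
closed equations that are exact on trees and have polynomial cost in the duration
$T$. They found a cost of order $T$ for the RFIM, a generalized
susceptible-infected (SI) model and the SIR model, $T^3$ for rumor spreading, and
$T^5$ for a four-state model. They conjectured $T^{2M-1}$ for $M$
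neighbor-dependent transitions. Each model has its own derivation, with its own
auxiliary messages. Sun, Saad and Lokhov \cite{SSL} applied the same procedure to
two cooperating SI processes, at cost $T^2$. Other work treats different
questions, such as compressed approximations of trajectory messages \cite{CB} or
ensemble limits in continuous time \cite{CR,CDR}.

Here we prove the result of Ref.~\cite{LMZ} by one argument for any number of
states. We expand the rule for a single time step as a sum of products over
neighbors, and index the messages by sequences of terms of this expansion. Two
kinds of messages then suffice, and closing the equations only requires asking
whether a node still responds to its neighbors. The proof needs no auxiliary
factor graph, no stopping time, no resummation over future flipping times and no
border conditions. The exponent $2M-1$ comes from counting the sequences. We also
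show that for pairwise models it can be lowered to $M$, which answers a question
raised in the conclusion of Ref.~\cite{LMZ}.

The two starting points are known, and we reprove both. The cavity identity is
that of Refs.~\cite{NB,KM,LMZ}. The expansion is the noisy-MAX factorization of
D\'iez and Gal\'an \cite{DG}, an instance of the signed rank-one decompositions
of Ref.~\cite{SV}. Such differences of products appear in particular formulas of
Ref.~\cite{LMZ} and in epidemic inference \cite{Baker}, and Ref.~\cite{SSL}
points out that they are what makes a low cost possible in its model. The
contribution of this paper is the uniform closure and the resulting operation
counts.

Sections \ref{sec:cavity} and \ref{sec:models} give the cavity identity and the
expansion. Section \ref{sec:dmp} states the equations and the theorems, and
Secs.~\ref{sec:K2} and \ref{sec:K3} specialize them to the models of
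Ref.~\cite{LMZ}. The main theorem is proved in Appendix~\ref{app:main}.
Appendix~\ref{app:rfim} treats the RFIM. Appendix~\ref{app:fast} proves the
improved cost and is not used elsewhere.

\section{Dynamic cavity identity}
\label{sec:cavity}

Let $G=(V,E)$ be a finite graph with $N$ nodes, and let $\partial i$ be the set
of neighbors of $i$. At time $t$ node $i$ has a state
$\sigma_i^t\in\{0,\dots,K-1\}$, where $K\ge2$. The initial states are
independent, with arbitrary laws $\pi_i$. This includes every deterministic
initial configuration. (The DMP equations of Ref.~\cite{LMZ} need independence
too, since they use only one-site initial probabilities.) At each step the nodes
are updated independently: node $i$ moves from $a$ to $a'$ with probability
$w_i(a'\mid a,\{b_k\})$ when its neighbors $k$ are in the states $b_k$. The rules
may depend on time, and we leave this out of the notation.

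A trajectory is a sequence of states $x=(x^0,\dots,x^t)$. The probability of a
history $\{x_i\}_{i\in V}$ is $\prod_i W_i$, where
\begin{equation}
W_i=\pi_i(x_i^0)\prod_{s<t}w_i\big(x_i^{s+1}\mid x_i^s,\{x_k^s\}_{k\in\partial i}\big).
\label{eq:W}
\end{equation}

Suppose that $G$ is a tree. The \emph{branch} $k\to i$ is the component of $k$
after the edge $(ik)$ is deleted. To \emph{drive} it by $x_i$ means to run the
dynamics on the branch, with $k$ reading the prescribed value $x_i^s$ in place of
$\sigma_i^s$. Let $m^{k\to i}(x_k\mid x_i)$ be the probability that $k$ then
follows $x_k$. We have
\begin{equation}
m^{k\to i}(x_k\mid x_i)=\sum_{\{x_l\}_{l\in\partial k\setminus i}}W_k
\prod_{l\in\partial k\setminus i}m^{l\to k}(x_l\mid x_k).
\label{eq:cavity}
\end{equation}
Indeed, the law of the driven branch is the product of the weights \eqref{eq:W}
of its nodes. Once $x_k$ is fixed, the branches $l\to k$ share no variable, and
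the weights in each of them multiply to the law of that branch driven by $x_k$.
Summing over the nodes beyond each $l$ gives Eq.~\eqref{eq:cavity}. By the same
argument, the true law of the trajectory of $k$ is the right-hand side with
$\partial k$ in place of $\partial k\setminus i$.

\section{Unidirectional models and their expansion}
\label{sec:models}

A model is \emph{unidirectional} if $w_i(a'\mid a,\cdot)=0$ for $a'<a$. From now
on all trajectories are therefore nondecreasing. Fix $M\ge1$ such that for
$a\ge M$ the rules do not depend on the neighbors, and write them as
$w_i(a'\mid a)$. We call the states $0,\dots,M-1$ \emph{responsive}. The choice
$M=K-1$ is always allowed. For each model solved in Ref.~\cite{LMZ}, one can take
$M$ to be the number of neighbor-dependent transitions.

A model is \emph{pairwise} if a node in state $a$ is updated as follows. The node
and each of its neighbors independently propose a state $\ge a$, and the highest
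proposal is adopted. The law of the node's own proposal depends on $a$, and that
of neighbor $k$ depends on $a$ and $b_k$. This covers independent contacts,
spontaneous transitions, and transitions that skip states.

Let $u_i(c\mid a)$ and $v_{ki}(c\mid a,b_k)$ be the probabilities that these
proposals are at most $c$. The new state is at most $c$ with probability
$u_i(c\mid a)\prod_k v_{ki}(c\mid a,b_k)$. The probability of staying at $a$ is
this product at $c=a$. The probability of moving to $a'>a$ is its value at $c=a'$
minus its value at $c=a'-1$. We represent each of these terms by an \emph{arrow}
$r$, so that there is one loop at each state, and there are two arrows, marked $+$
and $-$, from $a$ to each $a'>a$. With $f_i=\pm u_i$ and $g_{ki}=v_{ki}$
evaluated at the corresponding $c$,
\begin{equation}
w_i(a'\mid a,\{b_k\})=\sum_{r:\,a\to a'}f_i(r)\prod_{k\in\partial i}g_{ki}(r,b_k).
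\label{eq:expand}
\end{equation}

A \emph{path} $z$ of length $t$ consists of an initial state and $t$ consecutive
arrows $r_0,\dots,r_{t-1}$. We write $\bar z$ for the trajectory that it visits,
and $zr$ for its extension by an arrow $r$. Put
\begin{equation}
f_i(z)=\pi_i(\bar z^{\,0})\prod_{s<t}f_i(r_s),\qquad
g_{ki}(z,x)=\prod_{s<t}g_{ki}(r_s,x^s).
\end{equation}
Multiplying Eq.~\eqref{eq:expand} over the time steps gives
\begin{equation}
W_i=\sum_{z:\,\bar z=x_i}f_i(z)\prod_{k\in\partial i}g_{ki}(z,x_k).
\label{eq:Wexpand}
\end{equation}
Let $H_t$ be the set of paths of length $t$ all of whose arrows start at
responsive states, and let $H_t(b)$ be the subset of those that end at $b$. In
particular, $H_0$ consists of the $K$ initial states.

A unidirectional rule that is not pairwise also has the form \eqref{eq:expand},
with more arrows. Take one arrow from $a$ to $a'\ge a$ for each configuration
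$\{b_k\}$, with $f_i(r)=w_i(a'\mid a,\{b_k\})$ and $g_{ki}(r,b)=\one[b=b_k]$. A
path along which some recorded $b_k$ decreases contributes zero to
Eq.~\eqref{eq:Wexpand}, and we discard it. In this case each node has its own
sets $H_t$.

\section{DMP equations for any number of states}
\label{sec:dmp}

Each directed edge $k\to i$ carries messages $\theta^{k\to i}(z)$ and
$\phi_b^{k\to i}(z)$, indexed by the paths $z$ of node $i$. For $zr\in H_{t+1}$
the equations are
\begin{align}
\theta^{k\to i}(zr)&=\sum_b g_{ki}(r,b)\,\phi_b^{k\to i}(z),
\label{eq:theta}\\
\phi_b^{k\to i}(zr)&=\sum_{y\in H_{t+1}(b)}g_{ki}(zr,\bar y)\,g_{ik}(y,\overline{zr})\,f_k(y)
\prod_{l\in\partial k\setminus i}\theta^{l\to k}(y)
+\sum_{a\ge M}w_k(b\mid a)\,g_{ki}(r,a)\,\phi_a^{k\to i}(z),
\label{eq:phi}\\
P_b^k(t+1)&=\sum_{y\in H_{t+1}(b)}f_k(y)\prod_{l\in\partial k}\theta^{l\to k}(y)
+\sum_{a\ge M}w_k(b\mid a)\,P_a^k(t),
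\label{eq:P}
\end{align}
where $y$ runs over paths of node $k$. The initial values are
$\phi_b^{k\to i}(z)=P_b^k(0)=\pi_k(b)$ for $z\in H_0$. One pass through the three
equations, in this order, advances the physical time by one step.

On a tree the messages have the following meaning. Let $z$ have length $t$, and
let $X$ be the trajectory of $k$ in the branch $k\to i$ driven by $\bar z$. Then
\begin{equation}
\theta^{k\to i}(z)=\E\big[g_{ki}(z,X)\big],\qquad
\phi_b^{k\to i}(z)=\E\big[g_{ki}(z,X)\,\one[X^t=b]\big].
\label{eq:meaning}
\end{equation}
Thus, in a pairwise model:
\begin{itemize}
\item $\theta^{k\to i}(z)$ is the probability that each proposal of $k$ to $i$
has been at most the level $c$ set by the corresponding arrow of $z$;
\item $\phi_b^{k\to i}(z)$ is the probability that, in addition, $k$ is now in
state $b$.
\end{itemize}

\begin{theorem}
\label{thm:main}
Consider a unidirectional model with parallel updates and independent initial
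states, whose rules ignore the neighbors in the states $a\ge M$.

(a) On a tree, Eqs.~\eqref{eq:theta}--\eqref{eq:P} give
$P_b^i(t)=\Pr(\sigma_i^t=b)$ for all $i$, $b$ and $t$. On any graph, this
equality holds at $(i,t)$ if the edges with an endpoint within distance $t-1$ of
$i$ form a tree.

(b) For a pairwise model, all $P_b^i(t)$ with $t\le T$ are computed in
$O\big((N+|E|)\,T^{2M-1}\big)$ arithmetic operations, with a constant that
depends only on $K$.

(c) For arbitrary unidirectional rules on a graph of maximal degree $d$, the cost
is $O\big(N\,T^{2(K-1)(d+1)+1}\big)$, with a constant that depends only on $K$
and $d$.
\end{theorem}

A sequence of graphs is locally tree-like if, for each radius, the fraction of
nodes whose ball of that radius contains a cycle tends to zero. By part (a), the
marginals at any fixed time are then exact at all but $o(N)$ nodes.

\begin{theorem}
\label{thm:fast}
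For a pairwise model as in Theorem~\ref{thm:main}(b), the same quantities can be
computed in $O\big((N+|E|)\,T^{M}\big)$ exact arithmetic operations, if divisions
are allowed.
\end{theorem}

In the next two sections we work on a tree and use Eq.~\eqref{eq:meaning}, which
gives in particular $\theta=\sum_b\phi_b$. The locality argument of
Appendix~\ref{app:main} applies unchanged to each of the resulting recursions.

\section{Models with $K=2$ states}
\label{sec:K2}

\subsection{Zero-temperature RFIM}

The spins take the values $-1$ and $+1$, and the couplings $J_{lk}$ are
nonnegative. A down spin $k$ flips with probability $\rho$ at each step at which
its field $h+h_k+\sum_l J_{lk}\sigma_l^t$ is positive. An up spin stays up. This
rule falls under Theorem~\ref{thm:main}(c), but the monotonicity of the field
gives a recursion that is linear in $T$. Let $p^{k\to i}(t)$ be the probability
that $k$ is down at time $t$ when $i$ is held down. Then $p^{k\to i}(0)=\pi_k(-1)$
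and
\begin{equation}
p^{k\to i}(t+1)=(1-\rho)\,p^{k\to i}(t)+\rho\,\pi_k(-1)
\Pr\Big(h+h_k-J_{ik}+\sum_{l\in\partial k\setminus i}J_{lk}s_l\le0\Big),
\label{eq:rfim}
\end{equation}
where the $s_l=\pm1$ are independent and $\Pr(s_l=-1)=p^{l\to k}(t)$. The true
marginal obeys the same equation, with $-J_{ik}$ removed and the sum taken over
$\partial k$. The proof is in Appendix~\ref{app:rfim}. Each update is a sum of at
most $2^{|\partial k|}$ terms. With $\pi_k(-1)=1$, $\rho=1/\tau$ and $q=1-p$,
these are the equations of Sec.~IV\,A of Ref.~\cite{LMZ}, whose averaged form
goes back to Ref.~\cite{OS}.

\subsection{Generalized SI model}

A susceptible node $i$ is infected spontaneously with probability $\nu_i$, by a
susceptible neighbor $k$ with probability $\epsilon_{ki}$, and by an infected one
with probability $\lambda_{ki}$. The model is pairwise with $M=1$, so its cost is
linear in $T$. Write $\theta(t)$ and $\phi_b(t)$ for the messages on the path
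made of $t$ loops at $S$, and set
\begin{equation}
P_S^{k\to i}(t)=\pi_k(S)(1-\nu_k)^t(1-\epsilon_{ik})^t
\prod_{l\in\partial k\setminus i}\theta^{l\to k}(t).
\label{eq:si0}
\end{equation}
The set $H_{t+1}$ has three paths, which end with the loop, the $+$ arrow and the
$-$ arrow. Apart from a common factor $(1-\epsilon_{ki})^{t+1}$, their terms in
Eq.~\eqref{eq:phi} are $P_S^{k\to i}(t+1)$, $P_S^{k\to i}(t)$ and
$-P_S^{k\to i}(t+1)$. Hence
\begin{align}
\theta^{k\to i}(t+1)&=\theta^{k\to i}(t)-\epsilon_{ki}\phi_S^{k\to i}(t)
-\lambda_{ki}\phi_I^{k\to i}(t),\\
\phi_S^{k\to i}(t+1)&=(1-\epsilon_{ki})^{t+1}P_S^{k\to i}(t+1),\\
\phi_I^{k\to i}(t+1)&=(1-\lambda_{ki})\phi_I^{k\to i}(t)
+(1-\epsilon_{ki})^{t+1}\big[P_S^{k\to i}(t)-P_S^{k\to i}(t+1)\big],
\label{eq:si3}
\end{align}
and $P_S^k(t)=\pi_k(S)(1-\nu_k)^t\prod_{l\in\partial k}\theta^{l\to k}(t)$. These
are the equations of Sec.~IV\,B of Ref.~\cite{LMZ}, with $\phi_1=\phi_S$,
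$\phi_2=\phi_I$, and the recursion for $\phi_1$ solved.

\section{Models with $K\ge3$ states}
\label{sec:K3}

In the following models no state is skipped. The two arrows of a skipping
transition then cancel in Eq.~\eqref{eq:expand}, and we omit them.

\subsection{SIR model}

Take $\epsilon=\nu=0$ above, and let an infected node $k$ recover with
probability $\mu_k$ at each step. We still have $M=1$. The only change in
Eqs.~\eqref{eq:si0}--\eqref{eq:si3} is that the first term of Eq.~\eqref{eq:si3}
acquires the factor $w_k(I\mid I)=1-\mu_k$. Equation~\eqref{eq:P} gives
$P_R^k(t+1)=P_R^k(t)+\mu_kP_I^k(t)$. This is the system of Refs.~\cite{LMOZ,LMZ}.

\subsection{Rumor spreading model}

A neighbor $k$ in state $I$ moves node $i$ from $S$ to $I$ with probability
$\lambda_{ki}$, and from $I$ to $R$ with probability $\alpha_{ki}$. Thus $M=2$,
$g_{ki}(r,S)=g_{ki}(r,R)=1$, and the other weights are
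\begin{equation}
\begin{array}{c|cccccc}
r&S\to S&S\xrightarrow{+}I&S\xrightarrow{-}I&I\to I&I\xrightarrow{+}R&I\xrightarrow{-}R\\ \hline
f_i(r)&1&1&-1&1&1&-1\\
g_{ki}(r,I)&\ 1-\lambda_{ki}\ &1&\ 1-\lambda_{ki}\ &\ 1-\alpha_{ki}\ &1&\ 1-\alpha_{ki}
\end{array}
\label{eq:table}
\end{equation}
With this table, Eqs.~\eqref{eq:theta}--\eqref{eq:P} solve the model at cost
$T^3$ per edge, or $T^2$ by Theorem~\ref{thm:fast}.

The three pairs of messages $(\theta,\phi)$, $(\chi_1,\psi_1)$ and
$(\chi_2,\psi_2)$ of Sec.~V\,B of Ref.~\cite{LMZ} are the values of
$(\theta,\phi_I)$ on three kinds of paths: those still at $S$, those that entered
$I$ by the $+$ arrow, and those that entered it by the $-$ arrow. The four-term
formula given there for the law of the two flipping times is
Eq.~\eqref{eq:mexpand} below, summed over the two signs. The six updates given
there are written as increments, and all have the form
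\begin{align}
\theta(zr)&=\theta(z)-[1-g(r,I)]\,\phi_I(z),\\
\phi_I(zr)&=g(r,I)\,\phi_I(z)+\Pr(X^t=S)-\Pr(X^{t+1}=S)
-\E\big[g(zr,X)\,\one[X^t=I,\,X^{t+1}=R]\big].
\end{align}
The first line is Eq.~\eqref{eq:theta}. To get the second, write
$\one[X^{t+1}=I]$ in Eq.~\eqref{eq:meaning} as $\one[X^t=I]$ plus the indicator
of entering $I$ minus that of leaving it, and use $g(zr,X)=1$ when $X^t=S$.

\subsection{Four states and more}

The four-state model of Sec.~VI of Ref.~\cite{LMZ} has the states $S$, $I_1$,
$I_2$ and $R$. Its first two transitions follow the table \eqref{eq:table}, with
$I_1,I_2$ in place of $I,R$. In the third, a neighbor in $I_2$ moves the node
from $I_2$ to $R$ with probability $\beta_{ki}$. This adds a loop, a $+$ arrow
and a $-$ arrow, with $f_i=1,1,-1$ and
$g_{ki}(r,I_2)=1-\beta_{ki},\,1,\,1-\beta_{ki}$. All unlisted values of $g_{ki}$
are one. Here $M=3$, so Eqs.~\eqref{eq:theta}--\eqref{eq:P} give the marginals at
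the cost $T^5$ per edge found in Ref.~\cite{LMZ}, and Theorem~\ref{thm:fast}
lowers it to $T^3$. Each further state only adds columns to the table.

\section{Conclusion}

Once the one-step rule is written as a sum of products, the DMP equations close
in the same way for every unidirectional model. In the pairwise case, each end of
an edge remembers at most $M-1$ flipping times. One step couples the two ends,
and there are $T$ steps, which explains the exponent $2M-1$. Cumulative sums
reduce it to $M$.

Our $M$ counts all stages up to the last one that depends on the neighbors. The
bound conjectured in Ref.~\cite{LMZ} is therefore proved for pairwise models in
which the neighbor-dependent transitions come first, as they do in all the
examples solved there. We do not claim that a spontaneous stage which precedes
one of them can be left out of the count. Nor do we address the optimality of the
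exponent $M$, rounding errors, or the accuracy of the equations on graphs with
short loops.

\appendix

\section{Derivation of the DMP equations}
\label{app:main}

This appendix proves Theorem~\ref{thm:main}.

\emph{Trees.} Define $\theta$ and $\phi$ by Eq.~\eqref{eq:meaning}, and let
$P_b^k(t)$ be the true marginals. They have the stated initial values, so it is
enough to check that they satisfy Eqs.~\eqref{eq:theta}--\eqref{eq:P}. Insert
Eq.~\eqref{eq:Wexpand} into Eq.~\eqref{eq:cavity}. The sums over the $x_l$
factorize, and each is a message $\theta$:
\begin{equation}
m^{k\to i}(x_k\mid x_i)=\sum_{y:\,\bar y=x_k}g_{ik}(y,x_i)\,f_k(y)
\prod_{l\in\partial k\setminus i}\theta^{l\to k}(y).
\label{eq:mexpand}
\end{equation}

Let $zr\in H_{t+1}$, so that $z\in H_t$. Extending the driving trajectory from
$\bar z$ to $\overline{zr}$ does not change the law of $(X^0,\dots,X^t)$, and
$g_{ki}(zr,X)=g_{ki}(z,X)\,g_{ki}(r,X^t)$. Taking the expectation gives
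Eq.~\eqref{eq:theta}. Now split the expectation that defines
$\phi_b^{k\to i}(zr)$ according to $X^t$.
\begin{itemize}
\item If $X^t<M$, all earlier states of $k$ are responsive as well. The paths $y$
whose trajectory has $\bar y^{\,t}<M$ and $\bar y^{\,t+1}=b$ are thus exactly
those of $H_{t+1}(b)$, and Eq.~\eqref{eq:mexpand} gives the first sum in
Eq.~\eqref{eq:phi}.
\item If $X^t=a\ge M$, then $X^{t+1}=b$ has probability $w_k(b\mid a)$, whatever
the past. This gives the second sum.
\end{itemize}
The true law of the trajectory of $k$ is Eq.~\eqref{eq:mexpand} with $g_{ik}$
removed and the product taken over $\partial k$. The same two cases then give
Eq.~\eqref{eq:P}.

\emph{Locality.} By induction on $t$, the law of $\sigma_i^t$ depends only on the
rules of the nodes within distance $t-1$ of $i$ and on the initial laws within
distance $t$. The same is true of the computed $P_b^i(t)$, because each time step
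of the recursion crosses one edge. Keep only the edges that have an endpoint
within distance $t-1$ of $i$, and freeze the nodes at distance $t$ in their
initial states. Neither quantity changes. If the remaining graph is a tree, they
are equal by the first part. This proves (a).

\emph{Cost.} The weights $f_k(y)$ and $g_{ki}(z,\bar y)\,g_{ik}(y,\bar z)$ for
$y,z\in H_t$ follow from those of the prefixes by at most two multiplications
each. For each $y$, the products over $\partial k\setminus i$ are found for all
$i$ together in $O(|\partial k|)$ operations, from partial products taken from
the two ends of the list of neighbors. Step $t$ therefore costs
$O\big((N+|E|)\max|H_t|^2\big)$, where the maximum is over the nodes.

In a pairwise model, the first $t-1$ arrows of a path in $H_t$ stay among the $M$
responsive states, so at most $M-1$ of them are not loops. Each state has one
loop. The path is thus fixed by these arrows, their positions, and its last
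arrow. Hence $|H_t|=O(t^{M-1})$, and summing $t^{2M-2}$ over $t\le T$ proves (b).
For a general rule, a path is fixed by at most $d+1$ nondecreasing sequences of
states. Hence $|H_t|=O(t^{(K-1)(d+1)})$, which proves (c). \hfill$\square$

\section{Derivation of the equations for the zero-temperature RFIM}
\label{app:rfim}

Let the trajectories $X_l$, $l\in\partial k\setminus i$, be independent, each
drawn from the branch $l\to k$ with $k$ held down. Put
\begin{equation}
\Delta^s=h+h_k-J_{ik}+\sum_{l\in\partial k\setminus i}J_{lk}X_l^s,\qquad
A_t=\prod_{s<t}\big(1-\rho\,\one[\Delta^s>0]\big).
\end{equation}
Equation~\eqref{eq:cavity}, with $x_k$ and $x_i$ constantly down, reads
$p^{k\to i}(t)=\pi_k(-1)\,\E[A_t]$. If $\Delta^t>0$, then $A_{t+1}=(1-\rho)A_t$.
If $\Delta^t\le0$, then $A_{t+1}=A_t=1$, because $\Delta^s$ is nondecreasing. In
both cases
\begin{equation}
A_{t+1}=(1-\rho)A_t+\rho\,\one[\Delta^t\le0].
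\end{equation}
Taking the expectation gives Eq.~\eqref{eq:rfim}. For the true marginal, use all
the neighbors of $k$ and drop $-J_{ik}$. \hfill$\square$

\section{Derivation of the reduced computational cost}
\label{app:fast}

This appendix proves Theorem~\ref{thm:fast}. For $M=1$ it is
Theorem~\ref{thm:main}(b), so let $M\ge2$. Everything except the first sum in
Eq.~\eqref{eq:phi} costs $O(t^{M-1})$ per edge or node at step $t$. It remains to
compute, at the same cost and for all $z\in H_t$ together, sums of the form
\begin{equation}
\sum_{y\in H_t}\kappa(y,z)\,B(y),\qquad
\kappa(y,z)=g_{ki}(z,\bar y)\,g_{ik}(y,\bar z),
\label{eq:matvec}
\end{equation}
with $B$ given. The kernel $\kappa$ has one factor for each step $s<t$, and this
factor depends only on $s$ and on the arrows of $y$ and $z$ at that step.

The \emph{type} of a path is the list of its non-loop arrows at the steps
$0,\dots,t-2$, together with its last arrow. Given their types, $y$ and $z$ are
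specified by the positions $\xi_1<\dots<\xi_p$ and $\eta_1<\dots<\eta_q$ of those
non-loop arrows, with $p,q\le M-1$. Fix both types, and fix for every pair
$(\xi_j,\eta_{j'})$ which of $<$, $=$, $>$ holds. The number of such cases is
bounded in terms of $K$, so it is enough to treat one.

Mark the positions $-1$, $t-1$, $\xi_j$ and $\eta_{j'}$. Within the case, the
factor of $\kappa$ at a marked step depends only on the position of that step.
Between two consecutive marks $n<n'$, both paths loop at known states. These
steps contribute $\prod_{n<s<n'}\gamma(s)$, for a sequence $\gamma$ determined by
the two states. Let $\Gamma(n)$ be the product of the nonzero $\gamma(s)$ with
$0\le s<n$, and let $Z(n)$ be the number of zeros in that range. Then
\begin{equation}
\prod_{n<s<n'}\gamma(s)=\one[Z(n+1)=Z(n')]\;\frac{\Gamma(n')}{\Gamma(n+1)}.
\end{equation}

Thus $\xi$ and $\eta$ are coupled only by the order relations and by equalities
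of values of $Z$. Since $Z$ is nondecreasing, each such condition confines one
$\xi_j$ to an interval determined by $\eta$. The functions $\Gamma$ and $Z$, and
the intervals on which $Z$ is constant, are tabulated in $O(t)$ operations. The
contribution of the case to Eq.~\eqref{eq:matvec} is therefore
\begin{equation}
C(\eta)\sum_{\xi\in R(\eta)}D(\xi),
\end{equation}
where $R(\eta)$ is a product of $p$ intervals, possibly empty. Here $C$ collects
the factors that involve only $\eta$. The function $D$ collects $B$ and the
factors that involve only $\xi$, and is zero unless $\xi$ is increasing.

Tabulate the cumulative sums of $D$ on $\{0,\dots,t-2\}^p$, one coordinate at a
time, in $O(t^p)$ operations. This is the summed-area table of Ref.~\cite{Crow}.
By inclusion and exclusion, the sum over a box is a signed sum of at most $2^p$
of its entries. There are $O(t^q)$ values of $\eta$, so step $t$ costs
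$O(t^{M-1})$ per edge. Summing over $t\le T$ completes the proof.
\hfill$\square$

\end{document}
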